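# On Extracting Maximum Stable Sets in Perfect Graphs Deterministically in $O(n^\epsilon)$ Rounds of Theta Computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many successive computations of Lovász's theta function are needed to find a maximum stable set in a perfect graph $G$ with $n$ vertices. Yildirim and Fan-Orzechowski showed that $\min\{\alpha(G),n/3\}$ suffice. For every fixed $\epsilon\in(0,1]$, we give a deterministic algorithm that uses $O(n^\epsilon)$. Each computation needs only absolute error less than one, but takes place on an auxiliary perfect graph with $n^{O(1/\epsilon^2)}$ vertices. The work between two computations takes polylogarithmic parallel time. As a consequence, a maximum stable set in a perfect graph can be found deterministically in $O(n^{1/2+\epsilon})$ parallel arithmetic steps with polynomially many processors. This nearly matches Alizadeh's randomized algorithm. We also give a sequential, warm-started algorithm that does not enlarge the graph and takes $O(\sqrt{n\,\alpha(G)}\log n)$ Newton steps in total.

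**Keywords:** maximum stable sets, Lovász's theta function, perfect graphs, derandomization, parallel algorithms

## 1. Introduction

Let $G=(V,E)$ be a simple graph on $V=\{1,\dots,n\}$. A set of vertices is stable if no two of them are adjacent, and it is a clique if every two of them are. The maximum stable set (MSS) problem asks for a stable set of the largest possible size $\alpha(G)$. Lovász's theta number $\vartheta(G)$ [18] is the value of a semidefinite programming (SDP) problem. It lies between $\alpha(G)$ and the least number $\bar\chi(G)$ of cliques that cover $V$.

The graph is *perfect* if $\alpha=\bar\chi$ on all of its induced subgraphs. One theta computation then gives the number $\alpha(G)$, but not a stable set of that size. Grötschel, Lovász, and Schrijver [12] obtain such a set from about $n$ successive computations. Yildirim and Fan-Orzechowski [25, Theorem 4.1] lower the count to $\min\{\alpha(G),n/3\}$ and show that rough accuracy is enough. Both bounds are linear in $n$ in the worst case.

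Two conventions make such counts meaningful. First, accuracy must be limited. The weights $2^n+2^{i-1}$ single out one maximum stable set, but the resulting SDP has to be solved to about $n$ bits. Second, the remaining work must be limited, since the theta number can itself be computed in polynomial time. In our main result the weights are polynomially bounded and the absolute error is constant. The work between computations is in NC, that is, it takes polylogarithmic time on polynomially many processors.

We prove the following for perfect graphs. All three algorithms are deterministic.

- For fixed $\epsilon\in(0,1]$, a maximum stable set can be extracted in $O(n^\epsilon)$ rounds, each consisting of $n^{O(1/\epsilon^2)}$ simultaneous weighted theta computations on $G$. A round can also be carried out as one unweighted theta computation on a perfect graph with $n^{O(1/\epsilon^2)}$ vertices (Theorem 4.1).
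- For fixed $\epsilon$, the MSS problem can be solved in $O(n^{1/2+\epsilon})$ parallel arithmetic steps with polynomially many processors (Corollary 4.1).
- Without enlarging the graph, the whole extraction can be done in $O(\sqrt{n\,\alpha(G)}\log n)$ Newton steps (Theorem 5.1). This is the standard iteration bound for $O(\sqrt{\alpha(G)})$ theta computations.

The first two results reduce the number of successive computations at the price of more total work. The third concerns sequential cost.

The closest earlier result is due to Alizadeh [2, 3]. He perturbs the weights at random, using the isolating lemma [19], and obtains a Las Vegas algorithm whose parallel time is $\sqrt n$ up to logarithmic factors. It needs an expected constant number of weighted SDPs, and we do not improve on it when randomness is allowed. Gong, Cifuentes, and Toriello [11] round a single SDP solution, with a guarantee for generalized split, chordal, and co-chordal graphs. For arbitrary perfect graphs, the deterministic bound that they quote is still that of [25]. Ahmadi, Kothari, and Tang [1] replace the SDP by a walk-counting test, which they apply $n$ times in succession to extract a clique.

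The general question of parallel search with a decision oracle goes back to Karp, Upfal, and Wigderson [15]. For perfect matchings, Anari and Vazirani [5], building on [9, 10], reduce search to weighted decision in polylogarithmically many rounds. For arbitrary perfect graphs, we know of no earlier deterministic method with polynomially many small-weight queries whose worst-case number of rounds is $O(n^{1-\delta})$ for some $\delta>0$. Nor do we know of an earlier deterministic algorithm with sublinear parallel time and polynomially many processors.

Our main algorithm descends through faces of the stable set polytope, as is done for matchings in [9], and measures progress by mean width. The key fact is that the mean width of every face can be compared, up to a factor $n^{\delta}$, with averages over weight vectors that imitate random signs in only a constant number of moments. We derive this from an unbalanced form of Yannakakis's protocol for cliques and stable sets [24].

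Section 2 relates theta computations to faces of the polytope. Section 3 proves the comparison inequalities. Section 4 contains the main algorithm and its analysis. Section 5 treats warm starts, and Section 6 lists some open questions.

### 1.1. Notation

We put $\nu=n+1$. The all-ones vector is $e$, the $i$th unit vector is $e_i$, and the incidence vector of $S\subseteq V$ is $\chi^S$. The all-ones matrix is $J$, the trace inner product is $\bullet$, and $X\succeq0$ means that $X$ is symmetric positive semidefinite. An unmarked norm is Euclidean, also for tensors. We write $y_+=\max\{y,0\}$, entrywise for vectors. Throughout, $\sigma$ is a uniformly random vector in $\{-1,1\}^n$, and $\mathbb E$ denotes expectation. The empty set counts as stable, and faces are nonempty. Constants hidden in exponents are absolute. Other hidden constants in Sections 3 and 4 may depend on $\epsilon$.

## 2. Theta function: Faces and reductions

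The theta number is
$$\vartheta(G)=\max\{J\bullet X:\ \operatorname{trace}X=1,\ X_{ij}=0\ \text{for }(i,j)\in E,\ X\succeq0\}.\tag{1}$$
Let $\mathcal W$ be the affine space of symmetric matrices $W$, indexed by $\{0\}\cup V$, with $W_{00}=1$, $W_{0i}=W_{ii}$ for $i\in V$, and $W_{ij}=0$ for $(i,j)\in E$. Put $x(W)=(W_{ii})_{i\in V}$. The theta body is $TH(G)=\{x(W):W\in\mathcal W,\ W\succeq0\}$.

Let $P$ be the convex hull of the incidence vectors of stable sets. Let $Q$ contain one index for each clique $C$ and one for each vertex $i$, and define the affine functions
$$s_C(x)=1-\sum_{i\in C}x_i,\qquad s_i(x)=x_i .$$
Each $s_q$ takes only the values $0$ and $1$ at vertices of $P$. From now on $G$ is perfect, so that [7], [13, Chap. 9]
$$P=TH(G)=\{x: s_q(x)\ge0\ \text{for all }q\in Q\}.\tag{2}$$
For $c\in\mathbb R^n$, let $\alpha(c)=\max_{x\in P}c^Tx$, and let $F(c)$ be the face on which the maximum is attained. By (2), $\alpha(c)=\alpha(c_+)$ is the weighted theta number of $G$ with weights $c_+$.

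### 2.1. Faces

For a face $F$ of $P$ and $u\in\mathbb R^n$, define
$$h_F(u)=\max_{x\in F}u^Tx,\qquad b_F(u)=h_F(u)+h_F(-u),\qquad w(F)=\mathbb E\,h_F(\sigma).$$
We call $w(F)$ the *mean width* of $F$. Note that $0\le b_F(u)\le\|u\|_1$. Let $F_u$ be the face of $F$ on which $u^Tx$ is largest, and let $Q_F$ be the set of indices $q$ for which $s_q$ does not vanish identically on $F$. By (2),
$$F=\{x\in\operatorname{aff}F: s_q(x)\ge0\ \text{for all }q\in Q_F\}.\tag{3}$$

**Lemma 2.1.** *Let $F$ be a face of $P$.*

*(i) If $F$ is a vertex, then $w(F)=0$. Otherwise, $1/2\le w(F)\le n/2$.*

*(ii) There is a point $x^F\in F$ with $s_q(x^F)\ge1/\nu$ for all $q\in Q_F$.*

**Proof:** We have $w(F)=\frac12\mathbb E\,b_F(\sigma)$, which is at most $n/2$ and vanishes for a vertex. If $x\ne y$ are vertices of $F$, then $x-y$ has an entry $\pm1$. Hence $\mathbb E\,b_F(\sigma)\ge\mathbb E|\sigma^T(x-y)|\ge1$.

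For (ii), let $x^F$ be the average of $\dim F+1\le\nu$ affinely independent vertices of $F$. If $q\in Q_F$, then $s_q$ equals $1$ at one of them at least. □

### 2.2. Reductions

Optimization over a face reduces to optimization over $P$ by the usual scaling of weights.

**Lemma 2.2.** *Let $c,u\in\mathbb Z^n$, and let $H>\|u\|_1$. Then $F(Hc+u)=F(c)_u$ and $h_{F(c)}(u)=\alpha(Hc+u)-H\alpha(c)$.*

**Proof:** Compared with a vertex of $F(c)$, a vertex outside $F(c)$ loses at least $H$ in the term $Hc^Tx$ and gains at most $\|u\|_1$ in the term $u^Tx$. Thus all maximizers of $Hc+u$ lie in $F(c)$, where the first term is constant. □

A *round* is the evaluation of $\alpha(c^1),\dots,\alpha(c^k)$ for a list of integer vectors that is specified in full before any of these values is known.

**Lemma 2.3.** *Given $c^1,\dots,c^k\in\mathbb Z^n$ in unary, one can construct in NC a perfect graph $G'$ with at most $\sum_j\|c^j\|_1$ vertices that has the following property. All the values $\alpha(c^j)$ can be recovered in NC from any feasible solution $X$ of (1) for $G'$ with $J\bullet X>\vartheta(G')-1$.*

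**Proof:** Form $G^j$ by replacing each vertex $i$ with $(c^j_i)_+$ pairwise nonadjacent copies, where copies of adjacent vertices are adjacent. This operation preserves perfection [17], and $\alpha(G^j)=\alpha(c^j)$. Let $G'$ be the disjoint union of the $G^j$. We may assume that it is nonempty, since otherwise all the values are zero. Set
$$x_i=\frac{(Xe)_i^2}{(J\bullet X)X_{ii}}\quad\text{if }X_{ii}>0,\qquad x_i=0\quad\text{otherwise}.$$
By [25, Proposition 2.1 and (17)], $x\in TH(G')$ and $e^Tx\ge J\bullet X$. Let $y_j$ be the sum of the entries of $x$ over $G^j$. By (2), $y_j\le\alpha(c^j)$ for each $j$, while $\sum_jy_j>\sum_j\alpha(c^j)-1$. Therefore $\alpha(c^j)=\lceil y_j\rceil$. □

## 3. Properties of the mean width

Fix $\epsilon\in(0,1]$, and put
$$t=\lceil6/\epsilon\rceil,\quad r=\lceil n^{1/t}\rceil,\quad p=3t(t+5),\quad B=\nu^{t+1},\quad L=\nu^{t(r+1)+1}.$$
The constant $p$ is even. We have $\ln L=O(r\log n)$ and $r^{p/3}\ge n^{t+5}$. Hence there is $n_0=n_0(\epsilon)\ge2$ such that, for $n\ge n_0$,
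$$4p\ln L\le r^{4/3},\qquad Br^{1-p/3}\le\frac1{8\nu^2},\qquad \frac{\sqrt{pn}}{L}\le\frac1{8\nu^2}.\tag{4}$$
We assume $n\ge n_0$ in this section.

We first decompose the slacks $s_q(\chi^S)$. The construction is Yannakakis's protocol [24], modified so that one player names only $t$ vertices. The other player removes large neighborhoods greedily, as in the method of Kleitman and Winston [16]. The decompositions are used only in the analysis.

**Proposition 3.1.** *There are two lists, each of at most $L$ pairs $(Q_\ell,\mathcal S_\ell)$, where $Q_\ell\subseteq Q$ and $\mathcal S_\ell$ is a family of stable sets, such that both lists satisfy*
$$s_q(\chi^S)=|\{\ell: q\in Q_\ell,\ S\in\mathcal S_\ell\}|\quad\text{for all }q\in Q\text{ and all stable }S.\tag{5}$$
*In the first list, each stable set belongs to at most $B$ of the $\mathcal S_\ell$. In the second list, each $q$ belongs to at most $B$ of the $Q_\ell$.*

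**Proof:** One player holds a stable set $S$ and another holds a clique $C$. They maintain a set $R\supseteq C\cap S$, initially $V$. For $j=t,t-1,\dots,1$, they perform the following phase, which starts with $|R|\le r^j$.

1. While some vertex of $S\cap R$ has at least $r^{j-1}$ neighbors in $R$, the first player names the least such vertex, and its neighbors are deleted from $R$. She then announces that she has finished.
2. All vertices of $R$ that now have at least $r^{j-1}$ neighbors in $R$ are deleted simultaneously.
3. If $C\cap R=\emptyset$, the second player says so, and the outcome is "disjoint." Otherwise he names the least $v\in C\cap R$, and all vertices other than $v$ and its neighbors are deleted from $R$.

Steps 1 and 2 delete no vertex of $S$, and step 3 deletes no vertex of $C$. Thus $R$ still contains $C\cap S$. At most $r$ vertices are named in step 1, and the phase ends with $|R|\le r^{j-1}$. After the last phase, $R=\{v\}$ with $v\in C$. The first player then settles the outcome by saying whether $v\in S$.

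A transcript with outcome "disjoint" is determined by $t(r+1)$ symbols, each a vertex or a blank. There are therefore at most $\nu^{t(r+1)}$ such transcripts. For fixed $S$, the transcript is determined by the second player's messages, so at most $\nu^t$ transcripts can occur.

Each message depends only on the earlier messages and on the sender's own set. Hence the pairs $(C,S)$ that produce a given transcript $\ell$ form a product set $Q_\ell\times\mathcal S_\ell$. We list the nonempty product sets with outcome "disjoint." Since $s_C(\chi^S)=1$ exactly when $C\cap S=\emptyset$, this gives (5) for the clique indices. For each vertex index $i$, we add the pair $(\{i\},\{S:i\in S\})$. The result is the first list, because $\nu^t+n\le B$ and $\nu^{t(r+1)}+n\le L$.

For the second list, run the protocol in the complement of $G$, where $C$ is stable and $S$ is a clique. Then add the same $n$ pairs. □

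Call a random vector $U\in\mathbb R^n$ *tame* if
$$\mathbb E\,(v^TU)^p\le p^{p/2}\|v\|^p\quad\text{for all }v\in\mathbb R^n.$$
In any dimension, uniform independent signs satisfy Khintchine's inequality
$$\mathbb E\,(v^T\sigma)^p\le(p-1)!!\,\|v\|^p\le(p^{p/2}-1)\|v\|^p.\tag{6}$$
A random vector $\xi\in\{-1,1\}^n$ is *$p$-wise independent* if every set of at most $p$ of its entries is uniformly distributed. Such a vector has the same moments as $\sigma$ up to degree $p$, so it is tame.

**Lemma 3.1.** *Let $f_\ell:\{-1,1\}^n\to[0,1]$ be at most $L$ functions with $\sum_\ell f_\ell\le B$ everywhere. Put*
$$\mu_\ell=\mathbb E f_\ell(\sigma),\qquad a_\ell=\mathbb E[f_\ell(\sigma)\sigma],\qquad D(u)=\sum_\ell\big(|a_\ell^Tu|-r\mu_\ell\big)_+ .$$
*Then $\mathbb E\,D(U)\le1/(4\nu^2)$ for every tame $U$.*

**Proof:** Suppose first that $\mu_\ell<L^{-2}$. Every entry of $a_\ell$ is at most $\mu_\ell$ in absolute value, so
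$$\mathbb E|a_\ell^TU|\le\sqrt p\,\|a_\ell\|\le\sqrt{pn}\,L^{-2}.$$
By (4), these indices contribute at most $1/(8\nu^2)$ in total.

Suppose next that $\mu_\ell\ge L^{-2}$. We use the level-one inequality (see [23, Chap. 5]), whose proof is short. Put $v=a_\ell/\mu_\ell$. Jensen's inequality for the density $f_\ell/\mu_\ell$ gives
$$\exp(\|v\|^2)\le\mu_\ell^{-1}\,\mathbb E[f_\ell(\sigma)\exp(v^T\sigma)]\le\mu_\ell^{-1}\exp(\|v\|^2/2).$$
Thus $\|a_\ell\|^2\le4\mu_\ell^2\ln L$. By tameness and (4), $\mathbb E(a_\ell^TU)^p\le r^{2p/3}\mu_\ell^p$. Since $(y-z)_+\le y^p/z^{p-1}$ for $y\ge0$ and $z>0$, the index $\ell$ contributes at most $r^{1-p/3}\mu_\ell$. Finally, $\sum_\ell\mu_\ell\le B$, so by (4) these indices also contribute at most $1/(8\nu^2)$. □

The first list shows that limited independence cannot underestimate the mean width by much.

**Proposition 3.2.** *Let $F$ be a face of $P$, and let $\xi$ be $p$-wise independent. Then $w(F)\le2r\,\mathbb E\,h_F(\xi)$.*

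**Proof:** Both sides vanish if $F$ is a vertex, so assume that it is not. For each $\sigma$, choose a vertex $\chi^{S(\sigma)}$ of $F_\sigma$. Using the first list of Proposition 3.1, let $f_\ell(\sigma)$ be the indicator of the event $S(\sigma)\in\mathcal S_\ell$. Lemma 3.1 applies to these functions.

For $u\in\{-1,1\}^n$, define
$$z(u)=\mathbb E_\sigma\Big[\Big(1+\frac{\sigma^Tu}{r}\Big)\chi^{S(\sigma)}\Big].$$
The coefficients may be negative, but they average to one. Thus $z(u)\in\operatorname{aff}F$, and (5) gives
$$s_q(z(u))=\sum_{\ell:\,q\in Q_\ell}\Big(\mu_\ell+\frac{a_\ell^Tu}{r}\Big)\ge-\frac{D(u)}r\quad\text{for all }q\in Q.$$
Put $\eta=\nu D(u)/r$. By (3) and Lemma 2.1(ii), the point $(z(u)+\eta x^F)/(1+\eta)$ lies in $F$. Consequently,
$$u^Tz(u)\le h_F(u)+\eta\big(h_F(u)-u^Tx^F\big)\le h_F(u)+\frac{\nu^2D(u)}r.\tag{7}$$
On the other hand, $\mathbb E\,\xi=0$ and $\mathbb E\,\xi\xi^T=I$, so
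$$\mathbb E\,\xi^Tz(\xi)=\frac1r\,\mathbb E\,\sigma^T\chi^{S(\sigma)}=\frac{w(F)}r .$$
Taking $u=\xi$ in (7) and applying Lemma 3.1, we obtain $r\,\mathbb E\,h_F(\xi)\ge w(F)-1/4$. This is at least $w(F)/2$ by Lemma 2.1(i). □

The second list gives an inequality in the other direction. Here only the moment bound is needed.

**Proposition 3.3.** *Let $F$ be a face of $P$, and let $U$ be tame. Then $\mathbb E\,b_F(U)\le3r\,w(F)$.*

**Proof:** Again we may assume that $F$ is not a vertex. By (3) and linear programming duality, for each $\sigma$ there are multipliers $\lambda_q(\sigma)\ge0$, $q\in Q_F$, such that
$$h_F(\sigma)-\sigma^Tx=\sum_{q\in Q_F}\lambda_q(\sigma)s_q(x)\quad\text{for all }x\in\operatorname{aff}F.$$
Substituting $x=x^F$ shows that $\sum_q\lambda_q(\sigma)\le n\nu\le\nu^2$. Using the second list, put
$$f_\ell(\sigma)=\nu^{-2}\sum_{q\in Q_\ell\cap Q_F}\lambda_q(\sigma).$$
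Then $0\le f_\ell\le1$ and $\sum_\ell f_\ell\le B$, so Lemma 3.1 applies.

By (5), every vertex $\chi^S$ of $F$ satisfies
$$h_F(\sigma)-\sigma^T\chi^S=\nu^2\sum_{\ell:\,S\in\mathcal S_\ell}f_\ell(\sigma).$$
Take the expectation of this identity, and also of its product with $\sigma$. With $y=\mathbb E[h_F(\sigma)\sigma]$, which does not depend on $S$, we get
$$w(F)=\nu^2\sum_{\ell:\,S\in\mathcal S_\ell}\mu_\ell,\qquad y-\chi^S=\nu^2\sum_{\ell:\,S\in\mathcal S_\ell}a_\ell .$$
Hence $|u^T(y-\chi^S)|\le r\,w(F)+\nu^2D(u)$ for every $u$ and every vertex $\chi^S$ of $F$. It follows that $b_F(u)\le2r\,w(F)+2\nu^2D(u)$. Lemmas 3.1 and 2.1(i) now give
$$\mathbb E\,b_F(U)\le2r\,w(F)+1/2\le3r\,w(F).\qquad\square$$

*Example 1.* Proposition 3.3 fails for arbitrary 0/1 polytopes. Let $\xi$ be $p$-wise independent with support of polynomial size, and let $F$ be the convex hull of the possible values of $(\xi+e)/2$. Then $b_F(\xi)\ge n/2$ always, whereas $w(F)=O(\sqrt{n\log n})$ and $r=O(n^{1/6})$.

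## 4. The algorithm

Suppose that we add up $T$ sign vectors one at a time. If the current sum is $u$, a new random summand increases $b_F$ on average by at least $w(F_u)/(2r)$, by Proposition 3.2. By Proposition 3.3, the total increase is only $O(r\sqrt T\,w(F))$. When $T$ is large, some partial sum must therefore expose a much narrower face.

We cannot enumerate all sequences of summands. Instead we keep polynomially many partial sums and preserve their moments. Small sample spaces that preserve prescribed averages are a familiar tool in parallel derandomization; see Karger and Koller [14].

Put
$$T=64r^6,\qquad H=nT+1 .$$
Let $M$ be the least power of two with $M\ge16(nT^2)^p$, and let $\mathbb F$ be the field with $M$ elements. We need vectors $\xi(\gamma)\in\{-1,1\}^n$, $\gamma\in\mathbb F$, such that $\xi(\gamma)$ is $p$-wise independent when $\gamma$ is uniform. We use a standard construction (cf. [4]). Let $k=\lceil\log_2n\rceil$, and read the first $pk$ bits of $\gamma$ as a polynomial of degree less than $p$ over $GF(2^k)$. Evaluate it at $n$ fixed distinct points, and convert the first bit of each value to a sign.

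Define the computable width
$$\widetilde w(F)=\frac1M\sum_{\gamma\in\mathbb F}h_F(\xi(\gamma)).$$
For $0\le j\le T$, define the moment tensor
$$\Phi_j(u)=\mathbb E\,(u+\sigma^1+\dots+\sigma^{T-j})^{\otimes p},$$
where the $\sigma^i$ are independent copies of $\sigma$. A *population* is a family $\mathbf u=(u_\gamma)_{\gamma\in\mathbb F}$ of integer vectors. We write $\Phi_j(\mathbf u)$ and $b_F(\mathbf u)$ for the averages of $\Phi_j(u_\gamma)$ and $b_F(u_\gamma)$ over $\gamma$. Ties below are broken lexicographically.

**Algorithm 1** Maximum weight stable set in few rounds

**Require:** a perfect graph $G$ and $c\in\mathbb Z^n$ (take $c=e$ for the MSS problem).

1. If $n<n_0$, solve the problem by enumeration and stop.
2. Repeat the following phase $t+1$ times.
   - (a) Let $F$ denote $F(c)$, and set $u^0_\gamma\leftarrow0$ for all $\gamma\in\mathbb F$.
   - (b) For $j=1,\dots,T$, form the $M^2$ populations
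   $$\mathbf v=\big(u^{j-1}_\gamma+\xi(\beta+\delta\gamma)\big)_{\gamma\in\mathbb F},\qquad(\beta,\delta)\in\mathbb F^2 .$$
   Among those with $\|\Phi_j(\mathbf v)-\Phi_{j-1}(\mathbf u^{j-1})\|\le1$, let $\mathbf u^j$ be one that maximizes $b_F(\mathbf v)$.
   - (c) Among the vectors $u=u^j_\gamma$ with $0\le j<T$ and $\gamma\in\mathbb F$, let $u^*$ be one that minimizes $\widetilde w(F_u)$.
   - (d) Set $c\leftarrow Hc+u^*$.
3. Output $S=\{i\in V:h_{F(c)}(e_i)=1\}$.

A face is stored only through its weight vector, and all values of $h$, $b$, and $\widetilde w$ are obtained from Lemma 2.2. We first analyze step 2(b).

**Lemma 4.1.** *For each $j=1,\dots,T$, the population $\mathbf u^j$ exists and satisfies*
$$b_F(\mathbf u^j)\ge b_F(\mathbf u^{j-1})+\frac1M\sum_{\gamma}\widetilde w\big(F_{u^{j-1}_\gamma}\big)-\frac1{2T}.\tag{8}$$

**Proof:** Choose $(\beta,\delta)$ uniformly at random. The elements $\beta+\delta\gamma$, $\gamma\in\mathbb F$, are then uniform and pairwise independent. Hence the members $v_\gamma$ of $\mathbf v$ are pairwise independent. By induction, $\|v_\gamma\|_\infty\le j$.

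The entries of $\Phi_j$ are polynomials of degree at most $p$, so $\mathbb E\,\Phi_j(v_\gamma)=\Phi_{j-1}(u^{j-1}_\gamma)$. The tensor $\Phi_j(v_\gamma)$ has $n^p$ entries, each at most $T^p$ in absolute value. Pairwise independence therefore gives
$$\mathbb E\,\|\Phi_j(\mathbf v)-\Phi_{j-1}(\mathbf u^{j-1})\|^2\le\frac{n^pT^{2p}}M\le\frac1{16}.$$
Thus $\mathbf v$ fails the test in step 2(b) with probability at most $1/16$.

Next, fix $u$ and a point $x^-\in F_{-u}$. For every $\xi$,
$$h_F(u+\xi)\ge h_F(u)+h_{F_u}(\xi),\qquad h_F(-u-\xi)\ge h_F(-u)-\xi^Tx^- .$$
Adding these inequalities and averaging, we obtain
$$\mathbb E\,b_F(\mathbf v)\ge b_F(\mathbf u^{j-1})+\frac1M\sum_\gamma\widetilde w\big(F_{u^{j-1}_\gamma}\big).$$
Since $0\le b_F(v_\gamma)\le nT$, the variance of $b_F(\mathbf v)$ is at most $n^2T^2/M$. By Chebyshev's inequality, $b_F(\mathbf v)$ falls more than $1/(2T)$ below its mean with probability at most $4n^2T^4/M\le1/4$.

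Some pair $(\beta,\delta)$ avoids both events. The maximizer $\mathbf u^j$ therefore exists and satisfies (8). □

**Proposition 4.1.** *In every phase, $w(F_{u^*})\le w(F)/r$.*

**Proof:** We may assume that $F$ is not a vertex. Let $U$ be a uniformly chosen member of the last population. The tests in step 2(b) and the triangle inequality give
$$\|\mathbb E\,U^{\otimes p}-\Phi_0(0)\|\le T\le T^{p/2}.$$
Take the inner product with $v^{\otimes p}$, and apply (6) to the $nT$ signs that define $\Phi_0(0)$. This yields
$$\mathbb E\,\langle v,U\rangle^p\le(p^{p/2}-1)T^{p/2}\|v\|^p+T^{p/2}\|v\|^p=(pT)^{p/2}\|v\|^p .$$
Thus $U/\sqrt T$ is tame, and Proposition 3.3 gives $\mathbb E\,b_F(U)\le3r\sqrt T\,w(F)$.

Now sum (8) over $j$. By the choice of $u^*$ and Lemma 2.1(i),
$$T\,\widetilde w(F_{u^*})\le3r\sqrt T\,w(F)+\tfrac12\le4r\sqrt T\,w(F).$$
Finally, Proposition 3.2, applied to the face $F_{u^*}$, gives
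$$w(F_{u^*})\le2r\,\widetilde w(F_{u^*})\le\frac{8r^2}{\sqrt T}\,w(F)=\frac{w(F)}r.\qquad\square$$

We can now prove the main result.

**Theorem 4.1.** *Fix $\epsilon\in(0,1]$. Given a perfect graph $G$ and $c\in\mathbb Z^n$, Algorithm 1 deterministically finds a stable set of maximum $c$-weight in $O(n^\epsilon)$ rounds. Each round evaluates $\alpha(\cdot)$ at $n^{O(1/\epsilon^2)}$ integer vectors whose entries are at most $(\|c\|_\infty+1)\,n^{O(1/\epsilon)}$ in absolute value. The work between rounds is in NC.*

*In particular, for $c=e$, the algorithm returns a maximum stable set in polynomial time after $O(n^\epsilon)$ unweighted theta computations. Each of them has absolute error less than one and takes place on a perfect graph with $n^{O(1/\epsilon^2)}$ vertices.*

**Proof:** Assume $n\ge n_0$. Every member of a population has $1$-norm at most $nT<H$. By Lemma 2.2, step 2(d) replaces $F$ by its face $F_{u^*}$. By Proposition 4.1 and Lemma 2.1(i), the final face has mean width at most $(n/2)r^{-t-1}<1/2$, so it is a vertex. This vertex lies in the optimal face for the input weights, and step 3 reads off its coordinates.

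One iteration of step 2(b) needs $\alpha(c)$ and the values $\alpha(Hc\pm v_\gamma)$ for all candidate populations. This is one round of at most $2M^3+1$ evaluations. Step 2(c) is one round of $O(TM^2)$ evaluations, because
$$h_{F_u}(\xi)=\alpha\big(H(Hc+u)+\xi\big)-H\alpha(Hc+u).$$
Step 3 is one further round. The number of rounds is therefore
$$(t+1)(T+1)+1=O(n^{6/t})=O(n^\epsilon),$$
and $M=n^{O(t^2)}$. Every evaluated vector arises from the input by at most $t+2$ operations $c\mapsto Hc+u$ with $\|u\|_\infty<H$. Its entries are thus bounded by $(\|c\|_\infty+1)H^{t+2}$, where $c$ is the input, and $H^{t+2}=n^{O(t)}$.

It remains to consider the other work. The fields have polynomial size, so their tables can be built in NC by exhaustive search for irreducible polynomials. Each of the $n^p$ entries of $\Phi_j(u)$ is a product of at most $p$ moments of shifted sums of independent signs, and these moments are explicit binomial sums. All remaining operations are sums, products, and comparisons over lists of polynomial length.

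The last assertion follows by applying Lemma 2.3 to each round. □

**Corollary 4.1.** *For every fixed $\epsilon\in(0,1]$, a maximum stable set and a maximum clique of a perfect graph can be found deterministically in $O(n^{1/2+\epsilon})$ parallel arithmetic steps with $n^{O(1/\epsilon^2)}$ processors. The same holds for the weighted problems with polynomially bounded integer weights.*

**Proof:** For polynomially bounded weights, a deterministic interior-point method computes the weighted theta number of $G$ to within $1/3$ in $O(\sqrt n\log n)$ iterations [3, 20]. Each iteration consists of linear algebra of polynomial size, which takes polylogarithmically many parallel arithmetic steps [8]. Apply Theorem 4.1 with $\epsilon/2$, and perform the evaluations of each round side by side on $G$. For cliques, use the complement of $G$, which is perfect [17]. □

## 5. Warm starts

Algorithm 1 is not meant for a single processor. In the sequential setting, Yildirim and Fan-Orzechowski [25] observed experimentally that warm starts make the later theta computations cheap, but they did not prove a saving. We prove one for a variant of their method. As in [25], a large coordinate of an approximate solution identifies the next vertex. However, we raise its weight continuously instead of deleting its neighborhood. Counting Newton steps by the length of a path in the barrier metric follows Nesterov and Todd [22] and Nesterov and Nemirovski [21].

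On the positive definite members of $\mathcal W$, let $\phi(W)=-\ln\det W$. This is a $\nu$-self-concordant barrier. For $d\in\mathbb R^n$, put
$$\psi(d)=\max_W\{d^Tx(W)-\phi(W)\},$$
and let $W(d)$ be the maximizer. Let $\rho_i(W)$ be the dual local norm at $W$ of the functional $x_i(\cdot)$. Call $W$ *centered for $d$* if the Newton decrement of $\phi-d^Tx(\cdot)$ at $W$ is at most $1/10$. We use the following standard facts [20].

- **(F1)** The function $\psi$ is convex and self-concordant, with $\partial_i\psi(d)=x_i(W(d))$ and $\partial_i^2\psi(d)=\rho_i(W(d))^2$. Also, $\rho_i(W)\le x_i(W)\le1$, because the Dikin ellipsoid is feasible.
- **(F2)** We have $\alpha(d)-d^Tx(W(d))\le\nu$.
- **(F3)** If $W$ is centered for $d$, then $W(d)$ is within local distance $1/9$ of $W$. Hence $|x_i(W(d))-x_i(W)|\le x_i(W)/9$ and $\rho_i(W(d))\ge\frac89\rho_i(W)$.
- **(F4)** If the decrement is at most $1/5$, one Newton step produces a centered matrix.

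Put $\tau=4\nu^2$. The matrix of $\mathcal W$ with $x_i=1/(2n)$ and $W_{ij}=0$ for distinct $i,j\in V$ has least eigenvalue $\Omega(1/n)$. Starting there, standard path following finds $\alpha(G)$ and a matrix centered for $\tau e$ in $O(\sqrt n\log n)$ Newton steps.

**Algorithm 2** Warm-started extraction

**Require:** a perfect graph $G$.

1. Set $S\leftarrow\emptyset$ and $d\leftarrow\tau e$. Compute $\alpha(G)$ and a matrix $W$ centered for $d$.
2. While $|S|<\alpha(G)$, do the following.
   - (a) Choose $i\notin S$ with $x_i(W)$ largest, and add $i$ to $S$.
   - (b) While $d_i<2\tau$, set $d_i\leftarrow\min\{2\tau,\ d_i+1/(10\rho_i(W))\}$ and take one Newton step.
3. Output $S$.

**Theorem 5.1.** *Let $G$ be a perfect graph with $n\ge2$. Algorithm 2 returns a maximum stable set after $O(\sqrt{n\,\alpha(G)}\log n)$ Newton steps in total, all on the space $\mathcal W$ of the original graph.*

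**Proof:** Each update of $d_i$ raises the decrement by at most $1/10$. By (F4), $W$ is centered after every step.

We show by induction that $S$ is contained in a maximum stable set. At the start of an iteration, $d=d_S:=\tau(e+\chi^S)$, and the induction hypothesis gives
$$\alpha(d_S)=\tau(\alpha(G)+|S|).\tag{9}$$
Call a stable set *good* if it is maximum and contains $S$. Every other stable set has weight at most $\alpha(d_S)-\tau$. By (2), $x(W(d_S))$ is a convex combination of incidence vectors of stable sets. By (F2), the sets that are not good have total coefficient at most $\nu/\tau=1/(4\nu)$.

Since $|S|<\alpha(G)$, some coordinate of $x(W(d_S))$ outside $S$ is at least $3/(4n)$. By (F3), the chosen vertex satisfies
$$x_i(W(d_S))\ge\frac45\cdot\frac3{4n}>\frac1{4\nu}.$$
It therefore belongs to a good set, which completes the induction.

To count steps, define
$$\Gamma(d)=\alpha(d)-\psi(d)=\min_W\{\alpha(d)-d^Tx(W)+\phi(W)\}.$$
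Then $\Gamma(d)\ge\min\phi=\Gamma(0)$. Let $W^*\in\mathcal W$ be the rank-one matrix of a stable set that is optimal for $d_S$. Evaluate the expression in braces at $(1-\lambda)W^*+\lambda W(0)\succeq\lambda W(0)$, with $\lambda=1/(2n\tau)$. This gives
$$\Gamma(0)\le\Gamma(d_S)\le\Gamma(0)+1+\nu\ln(2n\tau).\tag{10}$$

Consider the iteration that adds $i$ to $S$. Put $g(s)=\psi(d_S+se_i)$ and $\Delta_i=\Gamma(d_{S\cup\{i\}})-\Gamma(d_S)$. By (9) and $g'\le1$,
$$\int_0^\tau s\,g''(s)\,ds=\tau g'(\tau)-g(\tau)+g(0)\le\tau-g(\tau)+g(0)=\Delta_i .$$
Since $g''\le1$, the Cauchy–Schwarz inequality on $[1,\tau]$ yields
$$\int_0^\tau\sqrt{g''(s)}\,ds\le1+\sqrt{\Delta_i\ln\tau}.\tag{11}$$

Every update from $s$ to $s+\delta$, except possibly the last, has $\delta\sqrt{g''(s)}\ge1/12$ by (F3). Self-concordance gives
$$\sqrt{g''(s+y)}\ge\frac{\sqrt{g''(s)}}{1+y\sqrt{g''(s)}}\qquad(y\ge0),$$
so such an update contributes at least $\ln(13/12)$ to the integral in (11). The iteration thus takes $O(1+\sqrt{\Delta_i\ln\tau})$ Newton steps.

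The sum of the $\Delta_i$ telescopes and is $O(n\log n)$ by (10). Applying the Cauchy–Schwarz inequality over the $\alpha(G)$ iterations, we obtain a total of
$$O\Big(\sqrt n\log n+\alpha(G)+\sqrt{\alpha(G)\ln\tau\cdot n\log n}\Big)=O\big(\sqrt{n\,\alpha(G)}\log n\big).\qquad\square$$

For comparison, the count in [25] together with the standard bound for each SDP gives $O(\alpha(G)\sqrt n\log n)$ Newton steps. The linear systems in [25] shrink as the algorithm proceeds, whereas ours keep their size.

## 6. Concluding remarks

For perfect graphs and fixed $\epsilon$, we have reduced the number of successive theta computations in a deterministic extraction from linear to $O(n^\epsilon)$, at the cost of polynomially larger instances. We have also saved a factor of $\sqrt{\alpha(G)}$ in the sequential bound on Newton steps. These are worst-case results. The polynomial in Theorem 4.1 has very high degree, and we have not tested either algorithm numerically.

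Two questions remain. We do not know whether polylogarithmically many rounds suffice when each round has polynomially many small-weight evaluations, as they do for matchings [5]. We also do not know whether a deterministic sequential extraction can match, up to logarithmic factors, the $O(\sqrt n\log n)$ Newton steps of a single theta computation.
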